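\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Propn}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]

\newcommand{\hopt}{h_{\text{opt}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\qed}{\hfill\ensuremath{\Box}}

\begin{document}

\title{Convergence of an Adaptive Sequential Monte Carlo Sampler with Finitely Many Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive sequential Monte Carlo (ASMC) sampler of Fearnhead and Taylor tunes an MCMC kernel by weighting $M$ candidate tunings by their observed jumping distances, resampling them, and adding noise of standard deviation $\sigma$. Its convergence theorem describes the limiting recursion in which $M=\infty$ and $\sigma=0$. This paper gives the long--run behaviour for finite $M$, with random weights and a possibly multimodal objective. When the particles to be moved are drawn from the target, as in the original analysis, a rule $\sigma_M\to0$ finds the optimal tuning in every regular problem if and only if $M\sigma_M\to\infty$. Above this threshold the tunings are asymptotically Gaussian, and the loss of efficiency is found with its exact constant. Below it there are smooth problems in which the sampler settles on the wrong mode, even if started at the optimum. Under uniform mixing, the positive results extend to the complete interacting algorithm when $M\sigma_M^3\to\infty$.
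\end{abstract}

\section{Introduction}

Sequential Monte Carlo (SMC) samplers approximate a sequence of distributions by a set of particles that are repeatedly reweighted, resampled and moved by an MCMC kernel (Chopin, 2002; Del Moral et al., 2006). Their accuracy depends on how that kernel is tuned. Fearnhead and Taylor (2010) proposed giving each particle its own tuning parameter. Tunings that produce long jumps are favoured in a resampling step, and a little noise is then added so that the sample does not collapse.

The main theorem of Fearnhead and Taylor states that the distribution of the tunings tends to a point mass at the optimum. Before the number of iterations is allowed to grow, the number of particles $M$ is sent to infinity and the noise level $\sigma$ to zero. In an implementation the order is reversed, and this could matter. Resampling errors accumulate, the weights are random, and a finite sample can lose the best mode altogether. The theorem also leaves open how $\sigma$ should be chosen for a given $M$.

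Later work has addressed parts of this problem. Beskos et al.\ (2016) prove limit theorems for adaptive SMC over a fixed number of iterations. Gerber and Douc (2022) and Chen et al.\ (2024) show that related recursions with vanishing noise concentrate on the optimum. These concentration results are for infinitely many particles, and Gerber and Douc describe the long--run analysis of a finite system as a hard task. For selection--mutation algorithms, Borghi et al.\ (2026) and Neto et al.\ (2026) likewise pass to an infinite population before studying large times. Crisan and M\'iguez (2017) obtain time--uniform bounds for a particle method with added noise. They assume that the recursion without noise forgets its initial distribution uniformly, which fails here because every point mass is a fixed point. Closest in spirit is the critical population size found by Cerf (1998) for genetic algorithms, where the search space is finite, the objective is evaluated exactly and the selection pressure is increased as mutations vanish.

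The aim of this paper is to prove convergence for finitely many particles, and to find how much noise it requires. Once $M\sigma$ exceeds a constant, the long--run mean squared error of the tunings is shown to be $O(\sigma)$, from any initial distribution and in any dimension. If $M\sigma\to\infty$, their limiting shape is identified. If $M\sigma$ stays bounded, the conclusion of the original theorem can fail. With a slowly decreasing $\sigma$, that conclusion is recovered almost surely using barely more than $\log t$ particles at iteration $t$.

Several classical ideas are used. That selection improves the mean at a rate given by the variance is due to Fisher (1930), and exponential drift bounds go back to Hajek (1982). The Gaussian balance between selection and mutation in an infinite population was found by Kimura (1965). The counterexample builds on the observation of Gillespie (1974) that the variance of reproductive success matters in a finite population.

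Sections \ref{sect:model} and \ref{sect:alg} set out the model, the algorithm and the assumptions. The results are stated in Section \ref{sect:theory} and their limitations are discussed in Section \ref{sect:disc}. Proofs are given in the appendices.

\section{Model\label{sect:model}}

Let $\pi_1,\pi_2,\ldots$ be target distributions for a parameter $\theta$. The tuning $h$ lies in a compact convex set $\HH\subset\real^d$, and $K_{h,t}$ is a $\pi_t$--invariant Metropolis--Hastings kernel with proposal $q_{h,t}$. A proposed move receives a score $\tilde\Lambda\geq0$, usually its acceptance probability multiplied by its squared length. Define
\[
 G_t(\theta,h)=\int q_{h,t}(\theta,\rmd\tilde\theta)\,\tilde\Lambda(\theta,\tilde\theta),
 \qquad g^{(t)}(h)=\int\pi_t(\rmd\theta)\,G_t(\theta,h).
\]
Theorem 4.1 of Fearnhead and Taylor (2010) concerns the deterministic sequence
\begin{equation}\label{eq:ideal}
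 \pi^{(t)}(h)\propto\pi(h)\prod_{s=1}^t\{a+g^{(s)}(h)\},\qquad a>0,
\end{equation}
with $d=1$. It asserts that $\pi^{(t)}$ tends to a point mass at $\hopt$ if $\sup_h|g^{(t)}-g|=O(t^{-\alpha})$ for some $\alpha\in(0,1)$, where $g$ has a unique global maximum at an interior point $\hopt$ and is twice differentiable near it.

Throughout, $\mu(f)$ is the integral of $f$ under $\mu$, and $\V_\mu$ and $\cov_\mu$ are the variance and covariance. The letters $c$ and $C$ denote positive constants that may change from line to line, but never depend on $M$, $\sigma$ or $t$.

\section{The Sampler with Finitely Many Particles\label{sect:alg}}

As in the original analysis, a move is made at every iteration. At iteration $t$ the algorithm holds a weighted particle approximation $\eta_t$ of $\pi_t$, and a distribution $\pi_M^{(t)}$ on $\HH$. The initial distribution $\pi_M^{(1)}$ is arbitrary. Resampling is multinomial, so one iteration is as follows.
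\begin{enumerate}
\item Independently for $j=1,\ldots,M$, draw a particle from $\eta_t$ and, independently of it, a tuning $h_t^{(j)}$ from $\pi_M^{(t)}$. Move the particle to $\theta_t^{(j)}$ using this tuning, and record the weight $W_t^{(j)}=a+\tilde\Lambda$ of the proposed move.
\item Set
\[
 \nu_t=\frac{\sum_jW_t^{(j)}\delta_{h_t^{(j)}}}{\sum_jW_t^{(j)}},\qquad \pi_M^{(t+1)}=\nu_tR.
\]
Here $R(h,\cdot)$ is the law of the Euclidean projection of $h+\sigma Z$ onto $\HH$, with $Z\sim\N(0,I_d)$.
\item Form $\eta_{t+1}$ by weighting the $\theta_t^{(j)}$ in proportion to $\ell_{t+1}=\rmd\pi_{t+1}/\rmd\pi_t$.
\end{enumerate}

Let $\F_t$ be the history before step 1 of iteration $t$, and write $\E_t=\E[\,\cdot\,|\F_t]$. The proposal and score may depend on $\F_t$, for example through an estimated covariance. Given $\F_t$, the pairs $(h_t^{(j)},W_t^{(j)})$ are independent and identically distributed, and the mean weight of a tuning $h$ is
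\[
 w_t(h)=a+\hat g^{(t)}(h),\qquad \hat g^{(t)}(h)=\int\eta_t(\rmd\theta)\,G_t(\theta,h).
\]
The recursion (\ref{eq:ideal}) was derived by treating the particles to be moved as independent draws from the target. The case in which $\eta_t$ is replaced by $\pi_t$, and the kernels and scores do not depend on the history, will therefore be called the \emph{independent model}. In it $\hat g^{(t)}=g^{(t)}$, but the sample of tunings is still finite and the weights are still random.

Two assumptions are made.
\begin{description}
\item[(A1)] $a>0$, and there is a constant $b$ such that $\E_t[\exp(W_t^{(1)}/b)\,|\,h_t^{(1)}=h]\leq2$ for all $t$ and $h$.
\item[(A2)] The function $g:\HH\to[0,\infty)$ is measurable. It is twice continuously differentiable near an interior point $\hopt$, where its Hessian is negative definite. For every $r>0$, $\sup_{|h-\hopt|\geq r}g(h)<g(\hopt)$.
\end{description}
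For a Gaussian random walk scored by Mahalanobis jumping distance, $\tilde\Lambda$ is at most $h^2$ times a $\chi^2$ variable, so (A1) holds for any target. Assumption (A2) allows any number of local maxima. Its curvature and separation conditions are also used in the proof of the original theorem. The discrepancy between the current and limiting objectives, assumed measurable, is denoted
\[
 \varepsilon_t=\sup_{h\in\HH}|\hat g^{(t)}(h)-g(h)|.
\]

\section{Theoretical Results\label{sect:theory}}

Section \ref{sect:one} quantifies the error made in a single reweighting. Section \ref{sect:many} establishes convergence over many iterations, and Section \ref{sect:sharp} shows that its condition on the noise cannot be weakened. Section \ref{sect:inter} controls $\varepsilon_t$ for the interacting algorithm.

\subsection{One Step of Reweighting\label{sect:one}}

Fix $t$, and write $\mu=\pi_M^{(t)}$ and $\nu=\nu_t$. With infinitely many particles, $\nu$ would equal the measure $\tilde\mu(f)=\mu(w_tf)/\mu(w_t)$. The gain from reweighting is proportional to a variance that becomes very small, so the sampling error must be bounded in terms of that same variance. Put
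\[
 S(f)=\frac1M\sum_{j=1}^MW_t^{(j)}\{f(h_t^{(j)})-\tilde\mu(f)\}.
\]

\begin{Propn}\label{propn:one}
Assume (A1). The following hold for bounded functions, which may depend on $\F_t$, with constants depending only on $a$ and $b$.
\begin{enumerate}
\item[(i)] $|\E_t\nu(f)-\tilde\mu(f)|\leq C\tilde\mu(|f|)/M$.
\item[(ii)] $|\nu(f)-\tilde\mu(f)|\leq|S(f)|/a$ and $\E_t[S(f)^2]\leq C\V_\mu(f)/M$.
\item[(iii)] Suppose $\sup f_i-\inf f_i\leq2$ and $\V_\mu(f_i)\leq v$ for $i=1,2$. If a random variable $D$ satisfies $|D|\leq\{|S(f_1)|+|S(f_2)|\}/a$, then
\[
 \log\E_te^{\lambda D}\leq\lambda|\E_tD|+C\lambda^2v/M,\qquad0\leq\lambda\leq cM.
\]
\end{enumerate}
\end{Propn}
\textbf{Proof:} See Appendix \ref{app:one}.\qed

\subsection{Convergence Over Many Iterations\label{sect:many}}

Let $V_t=\int|h-\hopt|^2\pi_M^{(t)}(\rmd h)$. The first theorem applies both to the independent model and to the interacting algorithm.

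\begin{Thm}\label{thm:conc}
Assume (A1) and (A2). There are positive constants $\sigma_0,L_0,C_0,C,c$, depending only on $a,b,g$ and $\HH$, with the following property. Let $0<\sigma\leq\sigma_0$, $M\sigma\geq L_0$ and $T=\lceil e^{C_0/\sigma}\rceil$. Then for all $t>T$ and $y\geq0$,
\[
 \prob(V_t>C\sigma+y)\leq Ce^{-cMy}+\exp(-e^{1/\sigma})+\prob\Big(\max_{t-T\leq s\leq t}\varepsilon_s>\sigma\Big).
\]
The same bound holds if each iteration $s\in[t-T,t]$ uses its own sample size $M_s\geq M$ and noise level $\sigma_s\in[\sigma,2\sigma]$.
\end{Thm}
\textbf{Proof:} See Appendix \ref{app:conc}.\qed

In the independent model with $g^{(t)}\to g$ uniformly, the last term is eventually zero. The choice $\sigma=L_0/M$ then gives $\limsup_t\E V_t=O(1/M)$. The theorem also gives the original conclusion with finitely many particles at every iteration.

\begin{Cor}
In the independent model, assume (A1), (A2) and $\sup_h|g^{(t)}-g|=o\{(\log t)^{-1/2}\}$. Let $\sigma_t=(\log t)^{-1/2}$ for $t\geq2$, and let $M_t/\log t\to\infty$. Then the distribution of the tunings tends almost surely to a point mass at $\hopt$.
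\end{Cor}
\textbf{Proof:} Apply Theorem \ref{thm:conc} with $\sigma=\sigma_t$ and $M=\min_{t/2\leq s\leq t}M_s$. Since $T=o(t)$, its conditions hold and its last term vanishes for large $t$. For fixed $y>0$ the other two terms are summable in $t$. The Borel--Cantelli lemma gives $V_t\to0$.\qed

The order $\sigma$ in Theorem \ref{thm:conc} is exact. To state this, let $\sigma=\sigma_M$ depend on $M$, keep $a,b,g$ and $\HH$ fixed, and introduce one more condition.
\begin{description}
\item[(A3)] For every $\epsilon>0$, $\sigma_M\log\{\limsup_t\prob(\varepsilon_t>\epsilon\sigma_M)\}\to-\infty$ as $M\to\infty$.
\end{description}
With the convention $\log0=-\infty$, this holds in the independent model whenever $g^{(t)}\to g$ uniformly, at any rate. Let $\mathcal W_2$ be the quadratic Wasserstein distance, and put $J=-\nabla^2\log(a+g)(\hopt)$.

\begin{Thm}\label{thm:shape}
Assume (A1)--(A3), $\sigma_M\to0$ and $M\sigma_M\to\infty$. Then
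\[
 \lim_{M\to\infty}\limsup_{t\to\infty}\frac1{\sigma_M}\,\E\,\mathcal W_2^2\big\{\pi_M^{(t)},\N(\hopt,\sigma_MJ^{-1/2})\big\}=0,
\]
and
\[
 \lim_{M\to\infty}\limsup_{t\to\infty}\E\left|\frac{g(\hopt)-\pi_M^{(t)}(g)}{\sigma_M}-\frac{a+g(\hopt)}2\,\mathrm{tr}(J^{1/2})\right|=0.
\]
\end{Thm}
\textbf{Proof:} See Appendix \ref{app:shape}.\qed

\subsection{The Amount of Noise Required\label{sect:sharp}}

Theorem \ref{thm:shape} suggests taking $\sigma$ as small as possible. However, where the weights are highly variable, a few tunings carry most of the weight and the sample behaves like a much smaller one. It can then drift away from the best mode far more often than the noise can bring it back.

\begin{Thm}\label{thm:fail}
For every $L>0$ there is a problem satisfying (A1) and (A2), with $\HH=[0,15]$, $\hopt=14$, bounded weights and $\hat g^{(t)}=g$ infinitely differentiable, that has the following property. For all sufficiently large $M$, all $0<\sigma\leq L/M$ and every initial distribution,
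\[
 \limsup_{t\to\infty}\prob\Big(\max_jh_t^{(j)}>8\Big)\leq e^{-cM}.
\]
This holds both in the independent model and for the interacting algorithm.
\end{Thm}
\textbf{Proof:} See Appendix \ref{app:fail}.\qed

For this problem the recursion (\ref{eq:ideal}), started from a positive density, does converge to $\hopt$. The order of the limits in $M$ and $t$ therefore matters. Define the long--run loss
\[
 \mathcal L_M=\limsup_{t\to\infty}\E[g(\hopt)-\pi_M^{(t)}(g)].
\]

\begin{Cor}\label{cor:iff}
Consider the problems in the independent model that satisfy (A1) and (A2) and have $g^{(t)}\to g$ uniformly. A positive sequence $\sigma_M\to0$ gives $\mathcal L_M\to0$ for all of them if and only if $M\sigma_M\to\infty$. In that case
\[
 \mathcal L_M\sim\tfrac12\{a+g(\hopt)\}\,\mathrm{tr}(J^{1/2})\,\sigma_M.
\]
\end{Cor}
\textbf{Proof:} Sufficiency and the formula follow from Theorem \ref{thm:shape}. If $M\sigma_M\leq L$ for infinitely many $M$, the problem in Theorem \ref{thm:fail} has $\mathcal L_M$ bounded away from zero along that subsequence.\qed

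Thus a rule that does not depend on the problem can attain any rate slower than $1/M$, but not $1/M$ itself.

\subsection{Interacting Particles\label{sect:inter}}

For the complete algorithm, $\varepsilon_t$ includes the Monte Carlo error in $\eta_t$, which in turn depends on all earlier tunings. Uniform mixing is enough to control this feedback.

\begin{Propn}\label{propn:inter}
Suppose that the kernels and scores do not depend on the history, and that $g^{(t)}\to g$ uniformly. Suppose also that, uniformly in $t$, $h$ and $\theta$:
\begin{enumerate}
\item[(i)] $K_{h,t}(\theta,\cdot)\geq\beta\pi_t$ and $0<\ell_-\leq\ell_t\leq\ell_+$, where $\vartheta=(1-\beta)\ell_+/\ell_-\in(0,1)$;
\item[(ii)] $G_t(\theta,h)$ is bounded and Lipschitz in $h$, and $K_{h,t}(\theta,\cdot)$ is Lipschitz in $h$ in total variation.
\end{enumerate}
Then the interacting algorithm satisfies (A3) whenever $\sigma_M\to0$ and $M\sigma_M^3\to\infty$.
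\end{Propn}
\textbf{Proof:} See Appendix \ref{app:inter}.\qed

This range includes the bandwidth $M^{-1/(d+4)}$ of kernel density estimation, the analogy by which Fearnhead and Taylor motivated letting the noise vanish.

\section{Discussion\label{sect:disc}}

The added noise has two effects. It costs an amount of efficiency proportional to $\sigma$, and it protects the best mode once $\sigma$ is large compared with $1/M$. In the independent model the density estimation bandwidth is therefore safe but wasteful: for $d=1$ it gives a loss of order $M^{-1/5}$, whereas $\sigma_M=(\log M)/M$ gives a loss of order $(\log M)/M$.

The results have three main limitations. Firstly, the waiting time $T$ is exponential in $1/\sigma$, because the sample may start in the wrong mode. Part 3 of Appendix \ref{app:conc} shows that $O(\sigma^{-2})$ iterations suffice once it is near $\hopt$. Secondly, the threshold in Corollary \ref{cor:iff} is proved sharp for the independent model only. Whether $M\sigma_M\to\infty$ suffices under the conditions of Proposition \ref{propn:inter} is not settled here, and those conditions exclude random walks on unbounded spaces. Thirdly, unbounded $\HH$, the choice $a=0$ and the selection of a discrete kernel type are not covered.

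\appendix

\section{Proof of Proposition \ref{propn:one}\label{app:one}}

Write $X_j=h_t^{(j)}$, $W_j=W_t^{(j)}$ and $\bar w=\mu(w_t)$. By (A1), $a\leq w_t\leq b$, so each of $\mu$ and $\tilde\mu$ is at most $b/a$ times the other. Each conditional moment of $W_1$ given $X_1$ is also bounded.

For $z\geq a$, put $A_z=(z+\sum_{j\geq2}W_j)/M\geq a$. Taking expectations in
\[
 \frac1{A_z}=\frac1{\bar w}-\frac{A_z-\bar w}{\bar w^2}+\frac{(A_z-\bar w)^2}{A_z\bar w^2}
\]
gives $|\E_t[1/A_z]-1/\bar w|\leq C(1+z^2)/M$. By symmetry, $\E_t\nu(f)=\E_t[f(X_1)W_1/A_{W_1}]$. Conditioning on $(X_1,W_1)$ proves (i).

Next, $\nu(f)-\tilde\mu(f)=S(f)/(M^{-1}\sum_jW_j)$, and $S(f)$ is the mean of $M$ independent copies of the centred variable $\zeta=W_1\{f(X_1)-\tilde\mu(f)\}$. Moreover,
\[
 \mu[\{f-\tilde\mu(f)\}^2]=\V_\mu(f)+\{\tilde\mu(f)-\mu(f)\}^2\leq C\V_\mu(f).
\]
This proves (ii).

For (iii), take $f=f_i$ and $|q|\leq1/(4b)$. Then $\E_te^{q\zeta}\leq1+q^2\E_t[\zeta^2e^{|q\zeta|}]\leq1+Cq^2v$. By convexity and independence, for $\lambda\leq cM$,
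\[
 \E_t\cosh(\lambda D)\leq\frac12\sum_{i=1}^2\E_t\cosh\{2\lambda S(f_i)/a\}\leq e^p,\qquad p=C\lambda^2v/M.
\]
Since $e^z\leq z+2\cosh z-1$, it follows that
\[
 \E_te^{\lambda D}\leq\lambda|\E_tD|+2e^p-1\leq\lambda|\E_tD|+e^{2p}\leq\exp(\lambda|\E_tD|+2p).
\]
\qed

\section{Proof of Theorem \ref{thm:conc}\label{app:conc}}

The proof has three parts. The first constructs a functional that drifts downwards near $\hopt$. The second bounds the time needed to reach that region, and the third combines the two. Throughout, $M\sigma\geq1$ and $\sigma$ is sufficiently small.

Only (A1), (A2) and the conditional independence of the pairs $(h_s^{(j)},W_s^{(j)})$ will be used. From the first $s\in[t-T,t]$ at which $\varepsilon_s>\sigma$, replace the weights by $a+g(h_s^{(j)})$, enlarging $b$ if necessary. As $\varepsilon_s$ is $\F_s$--measurable, the modified process has the same structure. It differs from the original with probability at most the last term in the theorem. It may therefore be assumed that $\varepsilon_s\leq\sigma$ on the whole window.

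Translate $\HH$ so that $\hopt=0$, and divide all weights by $a+g(0)$, which leaves the algorithm unchanged. With $a$, $b$, $g$ and $w_s$ rescaled accordingly, put $w=a+g$, $u=1-w\geq0$ and $\mu_s=\pi_M^{(s)}$. Then $\sup|w_s-w|\leq C\sigma$.

Choose a closed ball about $0$, in the interior of $\HH$, on which $u$ is twice continuously differentiable with positive definite Hessian. Choose $r>0$ so that $u\geq3r$ outside the concentric ball of half the radius. Let $\varphi$ be smooth, with $0\leq\varphi'\leq1$, $\varphi(z)=z$ for $z\leq r$, and $\varphi$ constant on $[2r,\infty)$. Set $\phi=\varphi\circ u$, extended by its constant value outside $\HH$. Then $\phi$ has bounded first and second derivatives, is unchanged by projection onto $\HH$, and takes values in $[0,1]$. Also
\begin{equation}\label{eq:phi}
 c|x|^2\leq\phi(x)\leq u(x)\leq C|x|^2\ \text{ on }\HH,\qquad c\phi\leq|\nabla\phi|^2\ \text{ on }\{\phi\leq r\},
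\end{equation}
and $|\nabla\phi|^2\leq C\phi$ everywhere. Define
\[
 \rho(z)=\sqrt{\sigma^2+z^2}-\sigma,\qquad\Phi(\mu)=\mu(\phi)-\tfrac14\mu[\rho\{\phi-\mu(\phi)\}].
\]
The second term of $\Phi$ gives credit for the spread created by the noise, on which later reweighting can act. Since $0\leq\rho(z)\leq|z|$,
\begin{equation}\label{eq:Phi}
 \tfrac12\mu(\phi)\leq\Phi(\mu)\leq\mu(\phi).
\end{equation}
For $s>t-T$, let $Y_s=\Phi(\nu_{s-1})$, which is $\F_s$--measurable.

\medskip\noindent\textbf{Part 1}

The claim is that there are constants $c_*,C_1,A$ such that, with $\lambda=c_*M$,
\begin{equation}\label{eq:drift}
 \log\E_se^{\lambda(Y_{s+1}-Y_s)}\leq
 \begin{cases}C_1\lambda\sigma^2&\text{always},\\-\lambda\sigma^2&\text{if }A\sigma\leq Y_s\leq r/4.\end{cases}
\end{equation}

Consider first the reweighting. Write $\mu=\mu_s$, $\nu=\nu_s$, $m=\mu(\phi)$, $v=\V_\mu(\phi)$ and $k=\rho'(\phi-m)$, so that $|k|\leq1$. Convexity gives $\rho\{\phi-\nu(\phi)\}\geq\rho(\phi-m)-k\{\nu(\phi)-m\}$. Hence
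\[
 \Phi(\nu)-\Phi(\mu)\leq(\nu-\mu)(f)+\tfrac14(\nu-\tilde\mu)(k)\,(\nu-\mu)(\phi)=(\tilde\mu-\mu)(f)+D,
\]
where
\begin{align*}
 f&=\{1+\tfrac14\tilde\mu(k)\}\phi-\tfrac14\rho(\phi-m),\\
 f_1&=f+\tfrac14\{(\tilde\mu-\mu)(\phi)\}\,k,\\
 D&=(\nu-\tilde\mu)(f_1)+\tfrac14(\nu-\tilde\mu)(k)\,(\nu-\tilde\mu)(\phi).
\end{align*}
As a function of $\phi$, $f$ has derivative in $[1/2,3/2]$. Since $0\leq\varphi'\leq1$,
\[
 \{f(x)-f(x')\}\{u(x)-u(x')\}\geq\tfrac12\{\phi(x)-\phi(x')\}^2.
\]
Thus $\cov_\mu(f,w)\leq-v/2$, and
\[
 (\tilde\mu-\mu)(f)=\cov_\mu(f,w_s)/\mu(w_s)\leq-cv+C\sigma\sqrt v.
\]
The oscillation of $f_1$ is at most $2$, and $\V_\mu(f_1)\leq Cv$ because $|(\tilde\mu-\mu)(\phi)|\leq C\sqrt v$. Apply Proposition \ref{propn:one}(i) to $f_1-\mu(f_1)$, and (ii) with the Cauchy--Schwarz inequality to the product term. This gives $|\E_sD|\leq C\sqrt v/M\leq C\sigma\sqrt v$. Part (iii), with $f_2=\phi$, now shows that for small enough $c_*$,
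\begin{equation}\label{eq:sel}
 \log\E_se^{\lambda\{\Phi(\nu_s)-\Phi(\mu_s)\}}\leq\lambda(-cv+C\sigma\sqrt v+Cc_*v)\leq\lambda(-c_1v+C\sigma^2).
\end{equation}

Now consider the preceding addition of noise. Work conditionally on $\F_s$. Let $X\sim\nu_{s-1}$ be independent of $Z$, and put
\[
 m'=\nu_{s-1}(\phi),\qquad U=\phi(X)+\sigma_{s-1}\nabla\phi(X)\cdot Z.
\]
By Taylor's theorem, $U$ is within $C\sigma^2$ of $\phi(X+\sigma_{s-1}Z)$ in $L^2$. Since $\rho$ is Lipschitz with constant $1$,
\begin{equation}\label{eq:mut}
 \begin{gathered}
 |m-m'|\leq C\sigma^2,\qquad\V_{\nu_{s-1}}(\phi)^{1/2}\leq\V(U)^{1/2}\leq\sqrt v+C\sigma^2,\\
 \Phi(\mu_s)\leq Y_s+C\sigma^2-I/4,
 \end{gathered}
\end{equation}
where $I=\E[\rho(U-m')-\rho\{\phi(X)-m'\}]$. Together with (\ref{eq:sel}), this bounds the left side of (\ref{eq:drift}) by
\[
 \lambda(C_1\sigma^2-c_1v-I/4).
\]
By Jensen's inequality, the conditional contribution to $I$ of each value of $X$ is non--negative. This proves the first case of (\ref{eq:drift}), and also the second when $c_1v\geq(C_1+1)\sigma^2$.

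Otherwise, (\ref{eq:mut}) and Chebyshev's inequality give a constant $B$, independent of $A$, such that $|\phi(X)-m'|\leq B\sigma$ with probability at least $1/2$. For each $B'$, $\rho''\geq c(B')/\sigma$ on $[-B'\sigma,B'\sigma]$. Expand $\rho$ about $\phi(X)-m'$ and keep the non--negative remainder only where $|Z|\leq1$. As $\nabla\phi$ is bounded, the contribution of each such $X$ is at least $c\sigma|\nabla\phi(X)|^2$.

If $A\sigma\leq Y_s\leq r/4$, then $A\sigma\leq m'\leq r/2$ by (\ref{eq:Phi}). These values of $X$ therefore satisfy $(A-B)\sigma\leq\phi(X)\leq r$, and (\ref{eq:phi}) gives $I\geq c(A-B)\sigma^2$. For large $A$ this exceeds $4(C_1+1)\sigma^2$, which proves (\ref{eq:drift}).

\medskip\noindent\textbf{Part 2}

Since $w\geq a$ and $u\leq C|x|^2$, there is a $\kappa>0$ with $w(x)\geq e^{-\kappa^2|x|^2}$ on $\HH$. Let $\psi(x)=e^{-\kappa|x|^2/\sigma}$, so that $e^{-C_2/\sigma}\leq\psi\leq1$ on $\HH$. Projection does not increase $|x|$. With $q=2\kappa\sigma_s^2/\sigma\in[2\kappa\sigma,8\kappa\sigma]$, a Gaussian integral therefore gives
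\[
 R\psi(x)\geq(1+q)^{-d/2}\exp\left\{-\frac{\kappa|x|^2}{\sigma(1+q)}\right\}\geq(1-C\sigma)e^{\kappa^2|x|^2}\psi(x).
\]
Hence $wR\psi\geq(1-C\sigma)\psi$. By Proposition \ref{propn:one}(i), whenever $\mu_s(u)>r/16$,
\[
 \E_s\mu_{s+1}(\psi)\geq\frac{1-C\sigma}{1-\mu_s(u)}\,\mu_s(\psi)\geq(1+r/32)\,\mu_s(\psi).
\]
Let $\tau$ be the first $s\geq s_0$ with $\mu_s(u)\leq r/16$. The process $(1+r/32)^{-(s-s_0)}\mu_s(\psi)$, stopped at $\tau$, is a submartingale, so
\[
 e^{-C_2/\sigma}\leq\prob(\tau\leq s_0+n\,|\,\F_{s_0})+(1+r/32)^{-n}.
\]
For $n=\lceil C/\sigma\rceil$ with $C$ large, this probability is at least $\frac12e^{-C_2/\sigma}$, whatever the state at time $s_0$. Now take $s_0=t-T+1$ and $C_0=C_2+2$, and apply the bound to successive blocks of length $n$. This gives
\begin{equation}\label{eq:entry}
 \prob(\tau>t-T/2)\leq\exp\left\{-\tfrac12\lfloor T/(3n)\rfloor e^{-C_2/\sigma}\right\}\leq\exp(-e^{1/\sigma}).
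\end{equation}

\medskip\noindent\textbf{Part 3}

Condition on $\F_\tau$, with $\tau\leq t-T/2$. By (\ref{eq:Phi}) and (\ref{eq:mut}), $Y_\tau\leq r/8$. Let $\tau'$ be the first later time at which $Y_s>r/4$. Put
\[
 z=\lambda\sigma^2,\qquad N=(C_1+1)e^{\lambda(A\sigma+C_1\sigma^2)}.
\]
Since $e^{C_1z}-e^{-z}\leq(C_1+1)e^{C_1z}(1-e^{-z})$, (\ref{eq:drift}) implies
\begin{equation}\label{eq:rec}
 \E_se^{\lambda Y_{s+1}}\leq e^{-z}e^{\lambda Y_s}+(1-e^{-z})N,\qquad\tau\leq s<\tau'.
\end{equation}
Optional stopping gives
\[
 \prob(\tau'\leq t\,|\,\F_\tau)\leq e^{-\lambda r/4}(e^{\lambda r/8}+TN)\leq Ce^{-\lambda r/8},
\]
provided that $A\sigma+C_1\sigma^2\leq r/16$ and $C_0/\sigma\leq\lambda r/16$. The second condition holds if $M\sigma\geq L_0=\max\{1,16C_0/(c_*r)\}$.

Iterating (\ref{eq:rec}), and using $t-\tau\geq T/2\geq r/\sigma^2$, gives
\[
 \E[e^{\lambda Y_t};\,\tau'\geq t\,|\,\F_\tau]\leq e^{-z(t-\tau)+\lambda r/8}+N\leq1+N.
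\]
By Markov's inequality and (\ref{eq:entry}),
\[
 \prob\{Y_t>(A+C_1)\sigma+y\}\leq Ce^{-\lambda y}+Ce^{-\lambda r/8}+\exp(-e^{1/\sigma}).
\]
As $Y_t\leq1$, only $y\leq1$ matters, and the first two terms are then at most $Ce^{-cMy}$. Finally, (\ref{eq:phi}), (\ref{eq:Phi}) and (\ref{eq:mut}) give $V_t\leq C(Y_t+\sigma^2)$.\qed

\section{Proof of Theorem \ref{thm:shape}\label{app:shape}}

The notation of Appendix \ref{app:conc} is retained, so that $J=\nabla^2u(0)$. By (A3) and a diagonal argument, there is a sequence $\epsilon_M\to0$ such that
\[
 T\limsup_t\prob(\varepsilon_t>\epsilon_M\sigma)=o(\sigma).
\]
It suffices to prove both limits along every sequence $t=t_M>2T$ that grows sufficiently fast. For such a sequence, $\varepsilon_s\leq\epsilon_M\sigma$ throughout $[t-2T,t]$, except on an event of probability $o(\sigma)$. Both random quantities in the theorem are bounded by $C/\sigma$. After modifying the process as before, this bound on $\varepsilon_s$ may be assumed to hold surely. Integrating the tail bound of Theorem \ref{thm:conc} then gives
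\begin{equation}\label{eq:mom}
 \E V_s^3\leq C\sigma^3,\qquad t-T\leq s\leq t.
\end{equation}
Let $\hat\mu_s$ be the image of $\mu_s$ under $x\mapsto x/\sqrt\sigma$. Part 1 bounds the fourth moment of $\hat\mu_t$, and Part 2 identifies its limit.

\medskip\noindent\textbf{Part 1}

Taylor's theorem and $|\nabla\phi|^2\leq C\phi$ give
\[
 R(\phi^2)\leq\phi^2+C\sigma^2\phi+C\sigma^4\leq(1+\sigma)\phi^2+C\sigma^3.
\]
By Proposition \ref{propn:one}(i),
\[
 \E_s\mu_{s+1}(\phi^2)\leq(1+C_3\sigma)\left\{\mu_s(\phi^2)-\frac{\cov_{\mu_s}(u,\phi^2)}{\mu_s(w)}\right\}+C\sigma^3.
\]
Both $u-\phi$ and $\phi^2$ are non--decreasing functions of $u$, and $\mu_s(w)\leq1$. The subtracted term is therefore at least $\cov_{\mu_s}(\phi,\phi^2)$. Put $m=\mu_s(\phi)\leq CV_s$ and $C_4=C_3+1$. The inequality $z^2(z-y)\geq-y^3$, valid for $y,z\geq0$, gives
\[
 \cov_{\mu_s}(\phi,\phi^2)=\mu_s\{\phi^2(\phi-m)\}\geq C_4\sigma\mu_s(\phi^2)-(m+C_4\sigma)^3.
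\]
With (\ref{eq:mom}), this yields $\E\mu_{s+1}(\phi^2)\leq(1-\sigma)\E\mu_s(\phi^2)+C\sigma^3$. After $T$ iterations, $\E\mu_t(\phi^2)\leq C\sigma^2$, so by (\ref{eq:phi}),
\begin{equation}\label{eq:four}
 \E\hat\mu_t(|y|^4)\leq C.
\end{equation}

\medskip\noindent\textbf{Part 2}

This part uses the standard decomposition of unnormalised measures (Del Moral, 2004). Fix a number $\tau>0$, and put $n=\lfloor\tau/\sigma\rfloor$ and $s_0=t-n$. Define $Qf=wRf$ and $\gamma_s=\mu_s\prod_{s_0\leq i<s}\mu_i(w)$. For $|f|\leq1$,
\[
 \gamma_{s+1}(f)-\gamma_s(Qf)=\left\{\nu_s(Rf)-\frac{\mu_s(wRf)}{\mu_s(w)}\right\}\prod_{i=s_0}^s\mu_i(w).
\]
The product is $\F_s$--measurable and at most $1$. By Proposition \ref{propn:one}, the difference has conditional mean $O(M^{-1}+\epsilon_M\sigma)$ and conditional variance $O(M^{-1})$. Apply this to $Q^{t-s-1}f$, which is also bounded by $1$, and sum over $s$. Orthogonality of martingale increments gives
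\begin{equation}\label{eq:tele}
 \|\gamma_t(f)-\mu_{s_0}(Q^nf)\|_{L^2}\leq C\big(n/M+n\epsilon_M\sigma+\sqrt{n/M}\big)\to0,
\end{equation}
because $M\sigma\to\infty$.

Take $f(x)=F(x/\sqrt\sigma)$, with $F$ continuous and $|F|\leq1$. Let $(B_z)$ be a standard Brownian motion started at $y$. Until its first projection, the rescaled chain with kernel $R$ can be realised as $(B_{i\sigma})$. Also $\sigma^{-1}\log w(\sqrt\sigma y)\to-\frac12y^TJy$ uniformly on compact sets. Brownian paths are bounded and continuous on $[0,\tau]$, so dominated convergence gives
\[
 Q^nf(\sqrt\sigma y)\to P_\tau F(y)=\E\left[F(B_\tau)\exp\left(-\frac12\int_0^\tau B_z^TJB_z\,\rmd z\right)\right],
\]
uniformly on compact sets. By (\ref{eq:mom}), $\E\hat\mu_{s_0}(|y|^2)\leq C$ for large $M$, with $C$ independent of $\tau$. In particular, for fixed $\tau$, $\hat\mu_{s_0}(P_\tau1)$ is bounded away from zero in probability. Using (\ref{eq:tele}) for $f$ and for $1$ shows that
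\begin{equation}\label{eq:ratio}
 \hat\mu_t(F)-\frac{\hat\mu_{s_0}(P_\tau F)}{\hat\mu_{s_0}(P_\tau1)}\to0\quad\text{in probability}.
\end{equation}

Write $\Omega=J^{1/2}$. Mehler's formula (see Simon, 1979) states that, up to a factor depending only on $\tau$ and $\Omega$, the measure $P_\tau(y,\cdot)$ is
\[
 \exp\{-\tfrac12y^T\Omega\tanh(\tau\Omega)y\}\ \N\big\{\cosh(\tau\Omega)^{-1}y,\ \Omega^{-1}\tanh(\tau\Omega)\big\}.
\]
The ratio in (\ref{eq:ratio}) is thus the integral of $F$ under a mixture of these Gaussians. If $\hat\mu_{s_0}(|y|^2)\leq B'$, Jensen's inequality shows that the mixing law is at most $e^{\|\Omega\|B'/2}\hat\mu_{s_0}$, so its second moment is bounded. As $\tau\to\infty$, the ratio therefore tends to $\N(0,\Omega^{-1})(F)$, uniformly on this event. The event has probability at least $1-C/B'$. Letting $M$, then $\tau$, then $B'$ tend to infinity gives
\[
 \hat\mu_t(F)\to\N(0,\Omega^{-1})(F)\quad\text{in probability}.
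\]

By (\ref{eq:four}), this convergence holds in $L^1$ and extends to continuous $F$ of at most quadratic growth. Weak convergence together with convergence of second moments implies convergence in $\mathcal W_2$. Hence $\mathcal W_2^2\{\hat\mu_t,\N(0,\Omega^{-1})\}\to0$ in probability. It is bounded in $L^2$ by (\ref{eq:four}), so it also converges in mean, which is the first assertion.

Finally, $u(\sqrt\sigma y)/\sigma$ is bounded by $C|y|^2$ and tends to $\frac12y^TJy$ uniformly on compact sets. Therefore $\mu_t(u)/\sigma\to\frac12\mathrm{tr}(J\Omega^{-1})=\frac12\mathrm{tr}(J^{1/2})$ in $L^1$. Undoing the rescaling of the weights gives the second assertion.\qed

\section{Proof of Theorem \ref{thm:fail}\label{app:fail}}

Choose a smooth $g_0:[0,15]\to[0,2]$ that equals $1/(1+x^2)$ on $[0,13]$ and has a unique global maximum $g_0(14)=2$, with $g_0''(14)<0$. Choose a smooth $\chi:[0,15]\to[0,1]$ that equals $0$ on $[0,8]$ and $1$ on $[9,15]$. The constants $\kappa\in(0,1/2]$ and $\delta\in(0,1/16]$ will be fixed later, in that order.

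Let $\xi$ equal $\delta$ with probability $1-\delta$, and $\xi_+=\delta^{-1}-1+\delta$ with probability $\delta$. Then $\E\xi=1$ and $1/(2\delta)\leq\xi_+\leq1/\delta$. A tuning $x$ is given the weight
\[
 W(x,\xi)=w(x)\{1+\chi(x)(\xi-1)\}\in[\delta,2/\delta],\qquad w=1+\kappa g_0,
\]
with an independent copy of $\xi$ for each move. With $a=\delta/2$ and $g=w-a$, (A1) and (A2) hold.

These weights arise from a Metropolis kernel. Let every target be uniform on a circle of circumference greater than $2\sqrt{2/\delta}$, and propose a step $\pm\{W(x,\xi)-a\}^{1/2}$ with a random sign. Every move is accepted and has squared length $W-a$. This does not depend on $\theta$, so the independent model and the interacting algorithm give the same time--homogeneous Markov chain of weighted tunings.

Parts 1 and 2 show that this chain leaves the best mode comparatively easily. Part 3 shows that the mode at $0$ retains it for much longer, and Part 4 compares the two time scales. Throughout, $M$ is large and $\sigma\leq L/M$.

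\medskip\noindent\textbf{Part 1}

The claim is that, from any state, the expected time until some tuning lies in $[0,9]$ is at most $\sigma^{-2}e^{\delta M}$. This time is unchanged if $\chi$ is replaced by $1$, and that replacement is made in this part.

Let $X_j$ be the tunings drawn at time $t$, and let $m$ and $v$ be their conditional mean and variance. Let $\bar x_t$ be the mean of $\nu_t$, put $p_j=\xi_j/\sum_i\xi_i$, and let $\kappa'=\kappa\sup|g_0'|$. For the measure $p=\sum_jp_j\delta_{X_j}$,
\[
 \bar x_t=p(x)+\frac{\cov_p(w,x)}{p(w)}\leq p(x)+\kappa'p\{(x-m)^2\}.
\]
Thus $m-\bar x_t\geq\sum_jp_jU_j$, where $U_j=m-X_j-\kappa'(X_j-m)^2$. Given $\F_t$, the $U_j$ are independent of each other and of the $p_j$.

If $\kappa'\leq1/60$, then $U_j$ is a function of $X_j$ with derivative in $[-3/2,-1/2]$. It has mean $-\kappa'v$, variance at least $v/4$ and range at most $23$. The second derivative of $\log\E_te^{qU_1}$ is a variance under a tilted law. For $0\leq q\leq1/23$ this law has density at least $1/e$ relative to the original, so the derivative is at least $v/12$. By convexity, for all $q\geq0$,
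\[
 \log\E_te^{qU_1}\geq-\kappa'vq+\frac v{24}\min(q,1/23)^2.
\]
Take $\lambda=\delta M/15$. Conditioning on the $\xi_j$ and then applying Jensen's inequality gives
\[
 \log\E_te^{\lambda(m-\bar x_t)}\geq v\Big\{-\kappa'\lambda+\frac1{24}\E\sum_j\min(\lambda p_j,1/23)^2\Big\}.
\]
With probability at least $1/2$, $\sum_j\xi_j\leq2M$ and at least $\delta M/2$ of the $\xi_j$ equal $\xi_+$. Each of these has $\lambda p_j\geq1/60$. The last expectation is therefore at least an absolute constant times $\lambda$. Fix $\kappa$, independently of $\delta$ and $L$, so small that the right side is at least $c\lambda v$.

Suppose $\nu_{t-1}$ is supported on $(9,15]$. The added noise gives $v\geq c\sigma^2$. Only projection at $0$ can raise the mean, so $m\leq\bar x_{t-1}+o(\sigma^2)$. Hence $F_t=e^{\lambda(15-\bar x_t)}\in[1,e^{\delta M}]$ satisfies
\[
 \E_tF_t\geq e^{c\lambda\sigma^2}F_{t-1}\geq F_{t-1}+\sigma^2.
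\]
Optional stopping proves the claim.

\medskip\noindent\textbf{Part 2}

Suppose at least $k$ tunings lie in $[0,9]$, where $1\leq k\leq M/2$. Their share of the weight is at least $k\delta^2/(2M)$, and the noise keeps a point in $[0,9]$ with probability at least $1/2$. Each new tuning therefore lies in $[0,9]$ and has $\xi=\xi_+$ with probability at least $k\delta^3/(4M)$. Split the new tunings into $2k$ groups, each of size at least $M/(4k)$. Each group independently contains such a tuning with probability at least $1-e^{-\delta^3/16}\geq\delta^3/32$.

Starting from $k=1$, repeat this doubling until the guaranteed count first lies in $[\sqrt\delta M,2\sqrt\delta M)$. All the doublings succeed with probability at least $(\delta^3/32)^{4\sqrt\delta M}$. At the last of them, require also that every tuning outside $[0,9]$ has $\xi=\delta$. This has conditional probability at least $(1-\delta)^M$, and leaves a share of at most $2\sqrt\delta$ of the weight outside $[0,9]$. At the next iteration all tunings lie in $[0,10]$ with probability at least $(1-3\sqrt\delta)^M$.

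Thus, from one tuning in $[0,9]$, all tunings reach $[0,10]$ within $1+\log_2M$ iterations with probability at least $e^{-\delta'M}$. Here $\delta'$ depends only on $\delta$, and tends to $0$ with it.

\medskip\noindent\textbf{Part 3}

Put $\phi(x)=x^2/(1+x^2)$. Consider two auxiliary chains, in both of which $w=1+\kappa(1-\phi)$ on all of $\HH$. The first retains $\chi$, and agrees with the true chain until a tuning exceeds $13$. The second has $\chi=0$, and agrees with it until a tuning exceeds $8$. The estimates below hold for both. For the second, their constants do not depend on $\delta$.

Write $\mu=\pi_M^{(t)}$, $v=\V_\mu(\phi)$ and $Y_t=\nu_t(\phi)$. Then
\[
 \tilde\mu(\phi)-\mu(\phi)=-\kappa v/\mu(w)\leq-\kappa v/2.
\]
A finer bound on the bias is needed here than that of Proposition \ref{propn:one}(i). For $z$ between the smallest and largest possible weights, let
\[
 H(z)=\E_t\left[\frac{Mz}{z+\Sigma}\right]-\frac z{\mu(w)},\qquad\Sigma=\sum_{j\geq2}W_j.
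\]
The ratio $\Sigma/M$ lies between positive constants and is within $CM^{-1/2}$ of $\mu(w)$ in $L^2$. Differentiating gives $|H'|\leq CM^{-1/2}$. By symmetry $\E_tH(W_1)=0$, and $\E_tY_t-\tilde\mu(\phi)$ is the conditional covariance of $\phi(X_1)$ and $H(W_1)$. Since $\chi$ is constant on $[0,8]$,
\[
 |W(x,\xi)-W(x',\xi)|\leq C|\phi(x)-\phi(x')|.
\]
It follows that $|\E_tY_t-\tilde\mu(\phi)|\leq CM^{-1/2}v$. By Proposition \ref{propn:one}(iii), for $\lambda$ equal to a sufficiently small constant times $M$,
\[
 \log\E_te^{\lambda\{Y_t-\mu(\phi)\}}\leq-\kappa\lambda v/4.
\]

Projection does not increase $\phi$, and $\phi''\leq-c$ on $[1,15]$. Hence $R\phi-\phi\leq C\sigma^2$ on $\HH$, and $R\phi-\phi\leq-c\sigma^2$ on $[1,15]$. Let $q=\nu_{t-1}([0,1))$. If $Y_{t-1}\geq\phi(2)$, then $\mu(\phi)\geq\phi(2)-\sigma$ and $\mu([0,1])\geq q/2$, so $v\geq cq$. In that case
\[
 \log\E_te^{\lambda(Y_t-Y_{t-1})}\leq\lambda\{-cq+C\sigma^2q-c\sigma^2(1-q)\}\leq-c\lambda\sigma^2.
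\]
In every case the left side is at most $C\lambda\sigma^2$. Since $\lambda\sigma^2\to0$,
\begin{equation}\label{eq:D1}
 \E_te^{\lambda Y_t}\leq(1-c\lambda\sigma^2)e^{\lambda Y_{t-1}}+C\lambda\sigma^2e^{\lambda\phi(2)}.
\end{equation}

Start the chain at time $0$, let $y\in\{2,5,10\}$, and let $\mathcal A_t$ be the event that $Y_s\leq\phi(y+1)$ for all $s<t$. By (\ref{eq:D1}), $e^{\lambda Y_t}+C\lambda\sigma^2(n-t)e^{\lambda\phi(2)}$ is a non--negative supermartingale for $t\leq n$. If $\E e^{\lambda Y_0}\leq Ce^{\lambda\phi(y)}$, its maximal inequality gives
\begin{equation}\label{eq:D2}
 1-\prob(\mathcal A_n)\leq C(1+\lambda\sigma^2n)e^{-\lambda\{\phi(y+1)-\phi(y)\}}\leq(1+\sigma^2n)e^{-cM}.
\end{equation}

To control individual tunings, let $\Psi(x)=e^{\beta(x-y-2)/\sigma}$. Then
\[
 w\Psi\leq w(y+2)\Psi+2,\qquad R\Psi\leq e^{\beta^2/2}\Psi+1.
\]
On $\mathcal A_t$, $\mu(w)\geq w(y+1)-C\sigma^2$. Fix $\beta>0$ with $e^{\beta^2/2}w(y+2)<w(y+1)$. Proposition \ref{propn:one}(i) gives $\E_t\nu_t(\Psi)\leq\varrho\,\nu_{t-1}(\Psi)+C$ on $\mathcal A_t$, for a constant $\varrho<1$. Therefore
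\[
 \E[\nu_t(\Psi);\mathcal A_t]\leq\varrho^t\,\E\nu_0(\Psi)+C.
\]
A tuning above $y+3$ forces $\nu_t(\Psi)\geq cM^{-1}e^{\beta/\sigma}$. Since $M\sigma\leq L$, $CMe^{-\beta/\sigma}\leq\sigma^2e^{-cM}$ for large $M$, and so
\begin{equation}\label{eq:D3}
 \prob\Big(\mathcal A_t,\ \max_jh_t^{(j)}>y+3\Big)\leq\sigma^2e^{-cM}\{1+\varrho^t\,\E\nu_0(\Psi)\}.
\end{equation}
If all tunings start in $[0,y]$, then $\nu_0(\Psi)\leq1$, and (\ref{eq:D2}) and (\ref{eq:D3}) give
\begin{equation}\label{eq:D4}
 \prob(\text{some tuning exceeds }y+3\text{ by time }n)\leq3(1+\sigma^2n)e^{-cM}.
\end{equation}
Two statements about the true chain follow.

(a) \emph{If all tunings lie in $[0,10]$, then with probability at least $1/2$ they all lie in $[0,5]$ after a further $2n$ iterations, where $n=\lceil C\sigma^{-2}\rceil$.} To see this, use the first auxiliary chain. By (\ref{eq:D4}) with $y=10$, it agrees with the true chain up to time $2n$ with probability $1-o(1)$. For large $C$, (\ref{eq:D1}) gives $\E e^{\lambda Y_n}\leq C'e^{\lambda\phi(2)}$. Restart at time $n$ and apply (\ref{eq:D2}) and (\ref{eq:D3}) with $y=2$, noting that $\varrho^n\sup\Psi\leq\varrho^ne^{15\beta/\sigma}\leq1$.

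(b) \emph{If all tunings lie in $[0,5]$, the probability that any exceeds $8$ in the next $n$ iterations is at most $3(1+\sigma^2n)e^{-c_0M}$, where $c_0>0$ does not depend on $\delta$.} This is (\ref{eq:D4}) for the second auxiliary chain.

\medskip\noindent\textbf{Part 4}

Fix $\delta$ so that $\delta+\delta'<c_0/4$. Combine Part 1, Markov's inequality, Part 2 and (a). From any state, all tunings lie in $[0,5]$ at some time within $3\sigma^{-2}e^{\delta M}$ iterations, with probability at least $\frac14e^{-\delta'M}$.

Let $n=\lceil\sigma^{-2}e^{c_0M/2}\rceil$ and $t>n$. By repeated trials, such a time occurs in $[t-n,t]$ except with probability $\exp(-e^{c_0M/5})$. By (b) and the strong Markov property, the probability that a tuning then exceeds $8$ by time $t$ is at most $9e^{-c_0M/2}$. For large $M$ the sum of these two bounds is below $e^{-c_0M/3}$.\qed

\section{Proof of Proposition \ref{propn:inter}\label{app:inter}}

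Write $\|\cdot\|$ for the supremum norm, and define $P_{h,s}f=K_{h,s}(\ell_{s+1}f)/\ell_-$. If $\pi_{s+1}(f)=0$, then $\pi_s(\ell_{s+1}f)=0$. Invariance and (i) then give
\[
 \pi_s(P_{h,s}f)=0,\qquad\|P_{h,s}f\|\leq\vartheta\|f\|.
\]
Given $\F_s$, the $\theta_s^{(j)}$ are independent with law $\int\pi_M^{(s)}(\rmd h)\,\eta_sK_{h,s}$. Let $N_s(f)$ be the sample mean of $\ell_{s+1}f/\ell_-$ over these particles, minus its conditional expectation. Hoeffding's inequality gives
\[
 \prob\{|N_s(f)|>z\}\leq2\exp(-cMz^2/\|f\|^2).
\]
Let $\HH_0$ be a $\sigma^2$--net of $\HH$, with $|\HH_0|\leq C\sigma^{-2d}$. Since $\ell_{s+1}\geq\ell_-$, condition (ii) gives
\begin{equation}\label{eq:back}
 |\eta_{s+1}(f)|\leq\max_{h\in\HH_0}|\eta_s(P_{h,s}f)|+C\sigma^2\|f\|+|N_s(f)|.
\end{equation}
Taking the maximum over $h$ removes the dependence on the random tunings. For fixed $t$, define the deterministic classes
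\begin{align*}
 \mathcal G_0&=\{G_t(\cdot,h)-g^{(t)}(h):h\in\HH_0\},\\
 \mathcal G_{k+1}&=\{P_{h,t-k-1}f:h\in\HH_0,\ f\in\mathcal G_k\}.
\end{align*}
The class $\mathcal G_k$ has at most $|\HH_0|^{k+1}$ members. Each has mean zero under $\pi_{t-k}$ and norm at most $C\vartheta^k$. Iterating (\ref{eq:back}) gives
\[
 \|\hat g^{(t)}-g^{(t)}\|\leq C\sigma^2+C\vartheta^{t-1}+\sum_{k=0}^{t-2}\max_{f\in\mathcal G_k}|N_{t-k-1}(f)|.
\]
If the sum exceeds $\epsilon\sigma/2$, then for some $k$ its $k$th term exceeds $\frac12\epsilon\sigma(1-\sqrt\vartheta)\vartheta^{k/2}$. The probability of this is at most
\[
 \sum_{k\geq0}2|\HH_0|^{k+1}\exp(-c\epsilon^2M\sigma^2\vartheta^{-k})\leq\exp(-c'\epsilon^2M\sigma^2)
\]
for large $M$, because $\vartheta^{-k}\geq c(k+1)$ and $M\sigma^2/\log(1/\sigma)\to\infty$. Since $g^{(t)}\to g$ uniformly, for large $M$,
\[
 \sigma\log\Big\{\limsup_t\prob(\varepsilon_t>\epsilon\sigma)\Big\}\leq-c'\epsilon^2M\sigma^3,
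\]
and the right side tends to $-\infty$.\qed

\end{document}
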